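# When Does Strong Pseudoconvexity Control the Gradient? Sharp Moduli and Online Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret analysis for strongly pseudoconvex-sum costs relies on strong pseudomonotonicity of the gradient, which strong pseudoconvexity does not imply in general. We ask how much of the implication is restored by a Hessian bound. Let $\mu$ be the pseudoconvexity modulus, $\sigma$ the Hessian bound, and $\kappa=\sigma/\mu$. On a convex body, a uniform pseudomonotonicity modulus exists for every $\kappa$ if and only if the body has no vertex. On $\mathbb R^m$ and on smooth bodies, with $m\ge2$, the best modulus is $\mu\exp(-\Theta(\sqrt\kappa))$. The same classification governs the auxiliary optimization-based online distributed algorithm. On a body with a vertex, such as a box, its worst-case dynamic regret can be linear although the minimizer moves only once. On every other body the regret is $O(\sqrt T)$ when the minimizers have bounded deviation. On smooth bodies the best constant in this bound is $\exp(\Theta(\sqrt\kappa))$.**

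***Index Terms*—Dynamic regret, multiagent systems, online distributed optimization, strong pseudoconvexity, strong pseudomonotonicity.**

## I. Introduction

In online distributed optimization, a network of agents tracks the minimizer of a changing sum of local costs. For convex costs, the dynamic regret of gradient methods is controlled by the horizon $T$ and the deviation $\Theta_T$ of the minimizer sequence [2], [3]. Several classes of generalized convex costs have also been treated [4]–[6].

Lu, Jing, and Wang [1] require only that the sum be $\mu$-strongly pseudoconvex. For a consensus-based algorithm they state a regret bound of order $T^{3/4}\sqrt{(1+\Theta_T)\ln T}$. Their proof begins by inferring that the gradient of the sum is $\mu$-strongly pseudomonotone.

The established implications run the other way. A strongly pseudomonotone gradient gives a strongly pseudoconvex function [7]. Hadjisavvas and Schaible [8] obtain an equivalence for a different pair of notions, and show that it fails for the notions of [7], which are those used in [1]. Strong quasiconvexity implies strong pseudomonotonicity of the gradient [9], and Bao and Nam [10] refute the converse on the real line. To our knowledge, no quantitative converse is known for either implication.

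The costs in [1], however, also have bounded Hessians. We therefore ask which pseudomonotonicity modulus is forced by $\mu$, the Hessian bound $\sigma$, and the constraint set. The answer has three parts.

1. In dimension at least two, a converse holds on the whole space and on every convex body without a vertex. It even gives strong quasiconvexity. On a body with a vertex there is no uniform converse, even for quadratics.
2. On the whole space and on smooth bodies, the modulus loses a factor exponential in $\sqrt{\sigma/\mu}$. An explicit real-analytic function shows that this order is exact.
3. The regret bound of [1] fails as stated on bodies with a vertex. On all other bodies the algorithm satisfies the better bound $O((1+\Theta_T)\sqrt T)$, which removes the loss discussed in [1, Remark 2]. No choice of learning rates avoids the exponential constant.

Section II collects preliminaries, and Section III formulates the problem. Section IV states and proves the main results. Section V gives examples, and Section VI concludes. The lemmas are proved in the Appendix.

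*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^TPx$. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$. A *body* is a compact convex subset of $\mathbb R^m$ with nonempty interior. For a body $X$, we write $\Delta$ for its diameter and fix a ball $\mathbb B(o,\varrho)\subset X$ with $\varrho>0$. The symbol $\asymp$ means equality up to positive constant factors.

## II. Preliminaries

### A. Pseudoconvex Analysis

Throughout, $X$ is a body or $\mathbb R^m$.

*Definition 1:* A differentiable function $f$ is $\mu$-strongly pseudoconvex on $X$ if, for all $x,y\in X$,
$$\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ f(y)-f(x)\ge\tfrac\mu2\|y-x\|^2.\tag{1}$$
Its gradient is $\theta$-strongly pseudomonotone on $X$ if, for all $x,y\in X$,
$$\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\nabla f(y),y-x\rangle\ge\theta\|y-x\|^2.\tag{2}$$

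For $0<\mu\le\sigma$, let $\mathcal F_X(\mu,\sigma)$ be the set of functions that are $C^2$ near $X$, satisfy (1), and have $\|\nabla^2f\|\le\sigma$ on $X$. We put
$$\kappa=\frac\sigma\mu,\qquad \zeta=\frac1{10\kappa},\qquad E=\Big(1+\frac\pi\zeta\Big)\exp(2\pi\sqrt\kappa)\le33\kappa\exp(2\pi\sqrt\kappa).$$

We use a comparison principle and a quantitative form of a classical second-order condition [12]. Lemmas 1–3 are proved in Appendix A.

*Lemma 1:* Let $c>0$ and $\varphi\in C^1[s_0,D]$ with $\varphi(s_0)\ge0$. Let $\psi\ge0$ be $c$-Lipschitz. If $\varphi'\ge c$ wherever $|\varphi|\le\psi$, then $\varphi(s)\ge\min\{c(s-s_0),\psi(s)\}$ on $[s_0,D]$.

*Lemma 2:* Let $f\in\mathcal F_X(\mu,\sigma)$, $z\in X$, $\nabla f(z)\ne0$, and $\|v\|=1$. If $v\perp\nabla f(z)$, then $v^T\nabla^2f(z)v\ge\mu$. If $|\langle\nabla f(z),v\rangle|\le\zeta\|\nabla f(z)\|$, then $v^T\nabla^2f(z)v\ge\mu/2$.

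### B. Geometry of the Constraint Set

The tangent cone $K(z)$ at $z\in X$ is the closure of $\{s(x-z):s\ge0,\ x\in X\}$.

*Definition 2:* A point $y$ of a body $X$ is a *vertex of sharpness* $\beta\in(0,1]$ if some unit vector $a$ satisfies $\langle a,x-y\rangle\ge\beta\|x-y\|$ for all $x\in X$. A body is *rounded* if $m\ge2$ and it is a union of closed balls of a common radius $R>0$.

Intervals and polytopes have vertices. For $m\ge2$, bodies with $C^2$ boundary are rounded.

For a body $X$ and $\tau\in(0,1]$, let $r_X(\tau)$ be the largest $r\in[0,\Delta]$ such that every $y\in X$ has a unit vector $e$ with
$$\operatorname{dist}(y+re,X)\le\tau r\quad\text{and}\quad\operatorname{dist}(y-re,X)\le\tau r.\tag{3}$$

*Lemma 3:* If $X$ has no vertex, then $r_X(\tau)>0$. If $X$ is rounded, then $r_X(\tau)\ge2R\tau$.

### C. Communication Graphs

There are $n$ agents, with weight matrices $A(t)=(a_{ij}(t))$.

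*Assumption 1:* Each $A(t)$ is doubly stochastic with positive diagonal, and all positive weights exceed a fixed positive number. For some $B$, the union of the graphs at times $kB,\dots,(k+1)B-1$ is strongly connected for every $k\ge0$.

Put $\Phi(t,s)=A(t-1)\cdots A(s)$ and $\Phi(s,s)=I$. By [13, Proposition 1], there are $H>0$ and $\lambda\in(0,1)$ such that
$$\big|[\Phi(t,s)]_{ij}-1/n\big|\le H\lambda^{t-s},\qquad t\ge s.\tag{4}$$

## III. Problem Formulation

### A. Online Distributed Optimization

Let $X$ be a body. At time $t$, agent $i$ chooses $x_i(t)\in X$ and then learns its cost $f_i^t$. Write $f^t=\sum_if_i^t$.

*Assumption 2:* Each $f_i^t$ is $C^2$ near $X$, with $\|\nabla f_i^t\|\le\delta$ and $\|\nabla^2f_i^t\|\le\sigma/n$ on $X$. Each $f^t$ satisfies (1).

We call such costs *admissible*. Since $\delta$ is only an upper bound, we take $\delta\ge2\sigma\Delta/n$. With $x^*(t)$ the minimizer of $f^t$ on $X$, define
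$$\mathcal R_i(T)=\sum_{t=0}^T\big[f^t(x_i(t))-f^t(x^*(t))\big],\qquad\Theta_T=\sum_{t=0}^T\|x^*(t+1)-x^*(t)\|.$$
The algorithm of [1] is
$$\begin{cases}x_i(t+1)=\arg\min_{x\in X}\big\{x^TPx+\langle\eta(t)g_i(t)-2Py_i(t),x\rangle\big\},\\ y_i(t)=\sum_ja_{ij}(t)x_j(t),\qquad g_i(t)=\nabla f_i^t(x_i(t)).\end{cases}\tag{5}$$
Here $\eta(t)>0$, and $P$ is symmetric positive definite with extreme eigenvalues $p_-\le p_+$. The optimality condition of (5) is
$$\big\langle2P(x_i(t+1)-y_i(t))+\eta(t)g_i(t),\,x-x_i(t+1)\big\rangle\ge0\quad\forall x\in X.\tag{6}$$

### B. The Two Quantities of Interest

Let $\theta_X(\mu,\sigma)$ be the largest $\theta\ge0$ for which (2) holds for every $f\in\mathcal F_X(\mu,\sigma)$.

For the rates $\eta(t)=\alpha/\sqrt{t+1}$ used in [1], let
$$\Gamma_X(\mu,\sigma)=\sup\frac{\mathcal R_i(T)}{(1+\Theta_T)\sqrt{T+1}},$$
where the supremum is over agents, horizons, initial states, and admissible costs. We want to know when $\theta_X>0$, when $\Gamma_X<\infty$, and how both depend on $\kappa$.

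## IV. Main Results

Define $\xi=1/(64\kappa)$ if $X=\mathbb R^m$. If $X$ is a body, define
$$\xi=\frac{\tau\,r_X(\tau)}\Delta,\qquad\tau=\frac\varrho{1280\kappa^2\Delta}.\tag{7}$$
Below, $\kappa_0$ is an absolute constant.

*Theorem 1:*

(a) Let $m\ge2$. Every $f\in\mathcal F_X(\mu,\sigma)$ satisfies, for all $x,y\in X$,
$$f(x)\le f(y)\ \Longrightarrow\ \langle\nabla f(y),y-x\rangle\ge\underline\theta\|y-x\|^2,\qquad\underline\theta=\frac{\xi\mu}{660\kappa^2}\exp(-2\pi\sqrt\kappa).\tag{8}$$
In particular, $\theta_X\ge\underline\theta$.

(b) For every $X$ and every $\kappa\ge\kappa_0$, we have $\theta_X\le\mu\exp(-\sqrt\kappa/500)$.

(c) If $X$ has a vertex of sharpness $\beta$ and $\kappa\ge32/\beta^2$, then $\theta_X=0$.

*Theorem 2:* Let $X$ be a body, and run (5) under Assumption 1.

(a) If $\theta_X>0$ and $\eta$ is nonincreasing, then for all admissible costs
$$\mathcal R_i(T)\le C\Big(1+\frac\sigma{2\theta_X}\Big)\Big(1+\sum_{t=0}^T\eta(t)+\frac{1+\Theta_T}{\eta(T)}\Big),\tag{9}$$
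where $C$ depends only on $n,H,\lambda,P,\Delta,\delta,\sigma$.

(b) Let $\kappa\ge\kappa_0$, and let all agents start at one boundary point. For any learning rates there are admissible costs with $\Theta_T=0$ and
$$\mathcal R_i(T)\ge\frac{\mu\varrho^2}8\min\{T+1,M\},\qquad M=\frac{p_-}{4p_+}\exp(\sqrt\kappa/500).\tag{10}$$

(c) Let $X$ have a vertex of sharpness $\beta$, let $\kappa\ge32/\beta^2$, and let $\sum_t\eta(t)=\infty$. There is $T_0$ such that, for any initial states and any $T\ge T_0$, some admissible costs give
$$\Theta_T\le\Delta\quad\text{and}\quad\mathcal R_i(T)\ge3\mu\Delta^2(T-T_0)\quad\text{for all }i.$$

*Corollary 1:* For a body $X$, the following are equivalent:

- $X$ has no vertex;
- $\theta_X(\mu,\sigma)>0$ for every $\mu\in(0,\sigma]$;
- $\Gamma_X(\mu,\sigma)<\infty$ for every $\mu\in(0,\sigma]$.

If $X$ is rounded and $\mu\to0$ with the other data fixed, then
$$\ln(\mu/\theta_X)\asymp\sqrt\kappa\qquad\text{and}\qquad\ln\Gamma_X\asymp\sqrt\kappa.$$
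The first relation also holds for $X=\mathbb R^m$, $m\ge2$, with constants independent of $m$.

The bound in [1, Theorem 1] depends on the costs only through $\mu$, $\Theta_T$, and the derivative bounds. It is sublinear when $\Theta_T$ is bounded, so Theorem 2(c) shows that it needs an additional hypothesis.

The absence of vertices is such a hypothesis. Under it, (9) gives $O((1+\Theta_T)\sqrt T)$ with the rates of [1]. This improves the order stated there whenever that order is sublinear. If a bound $V\ge\Theta_T$ is known, then $\alpha=\sqrt{1+V}$ gives $O(\sqrt{(1+V)T})$. Alternatively, one may assume (2) directly. The proof of (9) then applies on any body, with $\theta$ in place of $\theta_X$.

The proofs use five lemmas. The first is the main step. It shows that near a point with a small gradient, one can find a point at which no direction of a prescribed half-plane is a descent direction.

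*Lemma 4:* Let $f\in\mathcal F_X(\mu,\sigma)$, $y\in X$, and $\rho=2E\|\nabla f(y)\|/\mu$. Let $e,\nu$ be orthonormal and $\mathcal H=\{se-s'\nu:s\in\mathbb R,\ s'\ge0\}$. Suppose that
$$\operatorname{dist}(v,K(z))\le\zeta\|v\|\quad\text{for all }v\in\mathcal H,\ z\in X\cap\mathbb B(y,\rho).\tag{11}$$
Then some $z\in X\cap\mathbb B(y,\rho)$ satisfies $\langle\nabla f(z),v\rangle\ge0$ for all $v\in\mathcal H$.

*Proof:* See Appendix B. ■

It follows that a small gradient forces a small sublevel set.

*Lemma 5:* Let $m\ge2$, $f\in\mathcal F_X(\mu,\sigma)$, and $x,y\in X$ with $f(x)\le f(y)$. Then $\|\nabla f(y)\|\ge\xi\mu\|y-x\|/(2E)$.

*Proof:* See Appendix C. ■

The next two lemmas supply the hard functions.

*Lemma 6:* Let $\kappa\ge\kappa_0$. For any distinct $z_0,z\in\mathbb R^m$ there is a real-analytic $f\in\mathcal F_{\mathbb R^m}(\mu,\sigma)$ with $\nabla f(z_0)=0$ and $\|\nabla f(z)\|\le\mu\exp(-\sqrt\kappa/500)\|z-z_0\|$.

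*Proof:* See Appendix D. ■

*Lemma 7:* Let the origin be a vertex of $X$, with $a,\beta$ as in Definition 2, and let $\kappa\ge32/\beta^2$. Put $b=8/\beta^2$. For every $\epsilon>0$, the function
$$f_\epsilon(x)=\frac\sigma{2b}\|x\|^2-\frac\sigma2\big(\langle a,x\rangle+\epsilon\big)^2$$
belongs to $\mathcal F_X(\mu,\sigma)$, and $f_\epsilon(0)-\min_Xf_\epsilon\ge\frac72\mu\Delta^2$.

*Proof:* See Appendix E. ■

The last lemma is the standard linearized regret estimate, in the manner of [2], [3].

*Lemma 8:* Under Assumptions 1 and 2, with $\eta$ nonincreasing and $C$ as in Theorem 2,
$$\sum_{t=0}^T\langle\nabla f^t(x_i(t)),x_i(t)-x^*(t)\rangle\le C\Big(1+\sum_{t=0}^T\eta(t)+\frac{1+\Theta_T}{\eta(T)}\Big).$$

*Proof:* See Appendix F. ■

*Proof of Theorem 1:* (a) Let $f(x)\le f(y)$, $D=\|y-x\|>0$, $v=(y-x)/D$, and $F(s)=f(x+sv)$. Let $s_0$ minimize $F$ on $[0,D]$. If $s_0=D$, then $F'(D)\le0$ and (1) gives $f(x)>f(y)$. Hence $s_0<D$ and $F'(s_0)\ge0$.

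If $s_0>0$, then $F'(s_0)=0$ and
$$\tfrac\mu2s_0^2\le F(0)-F(s_0)\le F(D)-F(s_0)\le\tfrac\sigma2(D-s_0)^2.$$
Thus $D-s_0\ge D/(2\sqrt\kappa)$ in all cases.

The function $\psi(s)=\zeta\|\nabla f(x+sv)\|$ is $(\mu/10)$-Lipschitz, and $F''\ge\mu/2$ wherever $|F'|\le\psi$. Where the gradient is nonzero, this is Lemma 2. Where it vanishes, it follows from (1) and Taylor's formula along the segment. Lemma 1 with $\varphi=F'$ and $c=\mu/2$, followed by Lemma 5, yields
$$F'(D)\ge\min\Big\{\frac{\mu D}{4\sqrt\kappa},\frac{\zeta\xi\mu D}{2E}\Big\}\ge\underline\theta D.$$
This is (8). The premise of (2) implies $f(x)\le f(y)$, so $\theta_X\ge\underline\theta$.

(b) Take distinct $z_0,z\in X$ and the function of Lemma 6. Apply (2) with $x=z_0$ and $y=z$.

(c) Place the vertex at the origin and fix $x\in X\setminus\{0\}$. Then
$$\langle\nabla f_\epsilon(x),-x\rangle\ge\sigma(\beta^2-1/b)\|x\|^2\ge0.$$
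So (2) gives $\theta_X\|x\|^2\le\langle\nabla f_\epsilon(0),-x\rangle=\sigma\epsilon\langle a,x\rangle$. Let $\epsilon\to0$. ■

*Proof of Theorem 2:* (a) The premise of (2) holds at $x^*=x^*(t)$ for every point of $X$. As in [9], Taylor's formula and (2) give
$$f^t(x)-f^t(x^*)\le\langle\nabla f^t(x),x-x^*\rangle+\tfrac\sigma2\|x-x^*\|^2\le\Big(1+\frac\sigma{2\theta_X}\Big)\langle\nabla f^t(x),x-x^*\rangle.$$
Now apply Lemma 8.

For (b) and (c) we take $f_i^t=f^t/n$. Each $f^t$ below lies in $\mathcal F_X(\mu,\sigma)$ and has $\|\nabla f^t\|\le2\sigma\Delta$ on $X$, so the costs are admissible.

(b) All agents share one state $x(t)$. Put
$$\hat x=x(t)-\frac{\eta(t)}{2n}P^{-1}\nabla f^t(x(t)).$$
The next state is either $\hat x$ or a boundary point. Hence $\|x(t+1)-o\|\ge\min\{\varrho,\|\hat x-o\|\}$.

If $\eta(t)\ge4np_+/\sigma$, choose $f^t=\frac\sigma2\|\cdot-o\|^2$. All eigenvalues of $I-\frac{\eta(t)\sigma}{2n}P^{-1}$ are then at most $-1$, so $\|\hat x-o\|\ge\|x(t)-o\|$. Use the same cost if $x(t)=o$.

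Otherwise choose $f^t$ from Lemma 6 with $z_0=o$ and $z=x(t)$. Then $\|\hat x-x(t)\|\le\|x(t)-o\|/(2M)$.

By induction, $\|x(t)-o\|\ge\varrho(1-t/(2M))\ge\varrho/2$ for $t\le M$. Every $f^t$ has zero gradient at $o$. By (1), $x^*(t)=o$, and each round with $t\le M$ contributes at least $\mu\varrho^2/8$.

(c) Place the vertex at the origin. First use the strongly convex cost $f^t(x)=\sigma\big(\frac\beta4\|x\|^2+\Delta\langle a,x\rangle\big)$. Its minimizer on $X$ is the origin, and
$$\langle\nabla f^t(x'),x\rangle\ge\tfrac12\sigma\beta\Delta\|x\|\quad\text{for }x,x'\in X.$$
Taking $x=0$ in (6) gives
$$\|x_i(t+1)\|_P\le\max\{0,\|y_i(t)\|_P-c\eta(t)\},\qquad c=\frac{\sigma\beta\Delta}{4n\sqrt{p_+}}.$$
Since $\|y_i(t)\|_P\le\max_j\|x_j(t)\|_P$, all states are at the origin at any time $T_0$ with $c\sum_{t<T_0}\eta(t)\ge\sqrt{p_+}\,\Delta$.

From time $T_0$ on, use $f^t=f_\epsilon$ with $0<\epsilon\le\Delta$. The minimizer moves once, so $\Theta_T\le\Delta$. The update (5) is continuous in the states and in $\epsilon$, and for $\epsilon=0$ it leaves all states at the origin. For fixed $T$, the states at times $T_0,\dots,T$ therefore tend to the origin as $\epsilon\to0$. By Lemma 7, each of these rounds contributes at least $3\mu\Delta^2$ when $\epsilon$ is small enough. ■

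*Proof of Corollary 1:* A body without vertices has $m\ge2$, and $\xi>0$ by Lemma 3. The equivalences follow from parts (a) and (c) of the two theorems. For a rounded body, $\xi\ge2R\tau^2/\Delta$, so $1/\xi$ is at most polynomial in $\kappa$, as it is for $\mathbb R^m$. Parts (a) then give the upper estimates. Parts (b) give the lower estimates, with $T+1=\lceil M\rceil$ in (10). ■

*Remark 1:* Condition (8) goes back to Vladimirov, Nesterov, and Chekanov. It is equivalent to strong quasiconvexity with modulus $2\underline\theta$ [10, Theorem 3.2], [11, Theorem 3.1], that is, to
$$f(sx+(1-s)y)\le\max\{f(x),f(y)\}-\underline\theta s(1-s)\|x-y\|^2,\qquad s\in[0,1].$$
Theorem 1(a) thus closes the chain of implications from [7], [9]. For $C^2$ functions with bounded Hessian on $\mathbb R^m$, $m\ge2$, strong pseudoconvexity, strong pseudomonotonicity of the gradient, and strong quasiconvexity are equivalent.

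*Remark 2:* Parts (b) and (c) of Theorem 2 concern algorithm (5), not arbitrary algorithms. In (c) the parameter $\epsilon$ depends on the horizon, while $\mu$, $\sigma$, and $\delta$ do not.

## V. Examples

*The square.* On $[0,1]^2$ the origin is a vertex with $\beta^2=1/2$. By Lemma 7,
$$f(s_1,s_2)=\tfrac12(s_1^2+s_2^2)-4(s_1+s_2+\epsilon)^2$$
lies in $\mathcal F_X(1/4,16)$ for every $\epsilon>0$. Its minimizer is $(1,1)$, yet its gradient at the opposite corner is $-8\epsilon(1,1)$. The worst-case regret of (5), with the rates of [1], is linear for all $\kappa\ge64$. Rounding the corners with any positive radius makes $\Gamma_X$ finite for every $\kappa$.

*The ball and the cylinder.* For a ball in any dimension $m\ge2$, (8) gives $\theta_X\ge10^{-10}\mu\kappa^{-6}\exp(-2\pi\sqrt\kappa)$. The product of a unit disc and an interval has edges but no vertex. Choosing $e$ parallel to the disc gives $r_X(\tau)\ge2\tau$, so both $\sqrt\kappa$ laws hold there too.

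*The real line.* The condition $m\ge2$ is needed even without constraints. For $0<\epsilon\le1$, let
$$f'(x)=(x+1)\sqrt{(x^2+\epsilon^2)/(x^2+1)}.$$
Then $|f''|\le3$, the derivative has the sign of $x+1$, and $|f'(x)|\ge\min\{|x|,|x+1|\}/\sqrt5$. By (15) below, $f$ satisfies (1) with $\mu=1/(3\sqrt5)$. Since $f'(-1)=0$ and $f'(0)=\epsilon$, we get $\theta_{\mathbb R}(\mu,3)=0$.

## VI. Conclusion

A Hessian bound turns strong pseudoconvexity into uniform strong pseudomonotonicity, for all condition numbers, on exactly those bodies that have no vertex. On rounded bodies and on $\mathbb R^m$, $m\ge2$, the modulus loses a factor $\exp(\Theta(\sqrt\kappa))$. The worst-case regret of the algorithm of [1] follows the same classification. The constants $2\pi$ and $1/500$ in the exponents are not optimized, and the exact constant remains open.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Since $\varphi'>0$ at every zero of $\varphi$, we have $\varphi\ge0$ throughout. The function $\chi(s)=\min\{c(s-s_0),\psi(s)\}$ is $c$-Lipschitz and vanishes at $s_0$. Suppose $\varphi(s_2)<\chi(s_2)$, and let $s_1$ be the last point before $s_2$ with $\varphi\ge\chi$. On $(s_1,s_2]$ we have $0\le\varphi<\psi$. Hence $\varphi(s_2)\ge\varphi(s_1)+c(s_2-s_1)\ge\chi(s_2)$, a contradiction. ■

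*Lemma 2.* At an interior point, the first claim follows from (1) and Taylor's formula. At a boundary point, take interior points $z_k\to z$, project $v$ onto $\nabla f(z_k)^\perp$, and pass to the limit.

For the second claim, write $v=\sqrt{1-s^2}\,w+su$, where $u=\nabla f(z)/\|\nabla f(z)\|$, $w\perp u$ is a unit vector, and $|s|\le\zeta$. Then
$$v^T\nabla^2f(z)v\ge(1-s^2)\mu-2|s|\sigma-s^2\sigma\ge\mu-4\sigma\zeta\ge\mu/2.\qquad■$$

*Lemma 3.* A closed convex cone containing no line lies in $\{v:\langle a,v\rangle\ge\beta\|v\|\}$ for some unit $a$ and $\beta>0$. So if $y$ is not a vertex, $K(y)$ contains $\pm e$ for some unit $e$. Then $\operatorname{dist}(y\pm re,X)/r\to0$ as $r\downarrow0$. These quotients are continuous in $y$ and, by convexity, nondecreasing in $r$. Hence (3) holds for all sufficiently small $r$, uniformly on a neighborhood of $y$ in $X$. A finite cover gives $r_X(\tau)>0$.

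If $y\in\mathbb B(z,R)\subset X$, take $e\perp y-z$. Then $\operatorname{dist}(y\pm re,X)\le\sqrt{R^2+r^2}-R\le r^2/(2R)$, which equals $\tau r$ at $r=2R\tau$. ■

### B. Proof of Lemma 4

We minimize a weighted gradient norm plus a distance penalty, as in Ekeland's principle [14]. Let $q(z)$ be the orthogonal projection of $\nabla f(z)$ onto $\operatorname{span}\{e,\nu\}$. For $q\ne0$ in this plane, let $\phi(q)\in[0,\pi]$ be its angle with $\nu$. Define
$$\Lambda(\phi)=2\sqrt\kappa\,\phi+\ln(1+\phi/\zeta),\qquad N(q)=\|q\|\exp(-\Lambda(\phi(q))),\qquad N(0)=0.$$
Then $N$ is continuous, $0\le N(q)\le\|q\|$, and $\exp\Lambda(\pi)=E$. The function
$$J(z)=N(q(z))+\frac\mu{2E}\|z-y\|$$
attains its minimum over $X$ at some $z$. From $J(z)\le J(y)$ we get $\|z-y\|\le\rho$.

If $q(z)=0$ or $\phi(q(z))=\pi$, then $q(z)$ is a nonnegative multiple of $-\nu$, and the lemma follows. We show that the remaining case is impossible.

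Suppose $q=q(z)\neq0$ and $\phi=\phi(q)<\pi$. After replacing $e$ by $-e$ if necessary, $q=\|q\|u$, where
$$u=\sin\phi\,e+\cos\phi\,\nu.$$
Put $w=\cos\phi\,e-\sin\phi\,\nu$, $Q=\nabla^2f(z)$, and $c=1/\Lambda'(\phi)$. Then $w\perp\nabla f(z)$ and
$$0<c\le\min\{1/(2\sqrt\kappa),\ \phi+\zeta\}.$$

For $\phi>0$, the gradient of $N$ at $q$ is $-c^{-1}\exp(-\Lambda(\phi))(w-cu)$. For $\phi=0$, replace the angle in $N$ by the signed angle toward $e$. Near $q$ this gives a smooth majorant of $N$ that agrees with $N$ at $q$ and has the stated gradient. In both cases, minimality of $J$ at $z$ implies
$$(w-cu)^TQv\le\frac{c\mu\exp\Lambda(\phi)}{2E}\|v\|\le\frac\mu4\|v\|\quad\text{for all }v\in K(z).\tag{12}$$

Consider $v_0=w+cu$. Because $Q$ is symmetric, the mixed terms cancel, and Lemma 2 gives
$$(w-cu)^TQv_0=w^TQw-c^2u^TQu\ge\mu-c^2\sigma\ge\tfrac34\mu.\tag{13}$$
This cancellation is the reason the exponent is $\sqrt\kappa$ rather than $\kappa$.

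Next, $\langle v_0,\nu\rangle=c\cos\phi-\sin\phi\le\zeta$. For $\phi\le\pi/2$ this follows from $\phi\cos\phi\le\sin\phi$, and for $\phi>\pi/2$ the left side is negative. So the projection of $v_0$ onto $\mathcal H$ is within $\zeta$ of $v_0$. Its norm is at most $\|w\pm cu\|<9/8$.

By (11), some $v\in K(z)$ has $\|v-v_0\|\le17\zeta/8$, and hence $\|v\|<2$. By (13),
$$(w-cu)^TQv\ge\tfrac34\mu-\tfrac98\cdot\tfrac{17}8\sigma\zeta>\tfrac12\mu.$$
This contradicts (12). ■

### C. Proof of Lemma 5

Let $D=\|y-x\|$ and $\rho=2E\|\nabla f(y)\|/\mu$. Suppose, contrary to the claim, that $\rho<\xi D$. Put $l=D/(32\kappa)$. Since $\xi\le1/(64\kappa)$, we have $\rho\le l/2$. Also $\|\nabla f(y)\|\le\mu D$, so $\|\nabla f\|\le2\sigma D$ on $X\cap\mathbb B(y,D)$.

At the midpoint $\bar x=(x+y)/2$, the premise of (1) holds toward $x$ or toward $y$. Either way, $f(\bar x)\le f(y)-\mu D^2/8$. The gradient bound then gives
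$$f\le f(y)-\frac{\mu D^2}{16}\ \text{ on }X\cap\mathbb B(\bar x,l),\qquad f\ge f(y)-\frac{\mu D^2}{32}\ \text{ on }X\cap\mathbb B(y,\rho).$$
By (1),
$$\langle\nabla f(z),z'-z\rangle<0\quad\text{for all }z\in X\cap\mathbb B(y,\rho),\ z'\in X\cap\mathbb B(\bar x,l).\tag{14}$$

If $X=\mathbb R^m$, apply Lemma 4 to a half-plane containing $\bar x-y$. The resulting point $z$ contradicts (14) with $z'=z+\bar x-y$.

Now let $X$ be a body. Take $\tau$ from (7), let $r=r_X(\tau)$, and let $e$ satisfy (3) at $y$. Put $h=l\varrho/(2\Delta)$. Then
$$\tau=\zeta h/(2D)\qquad\text{and}\qquad\rho\le\min\{\tau r,h\}.$$

Contracting $\mathbb B(o,\varrho)$ toward $\bar x$ by the factor $l/\Delta$ shows that $X\cap\mathbb B(\bar x,l)$ contains a ball of radius $2h$. Since $m\ge2$, it contains a ball $\mathbb B(x',h)$ whose center is at distance at least $h$ from the line $y+\mathbb Re$. Put $d=x'-y$, so that $\|d\|\le D$. Consider the half-plane $\mathcal H=\{se+s'd:s\in\mathbb R,\ s'\ge0\}$.

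We verify (11). Let $z\in X\cap\mathbb B(y,\rho)$. Then $z+d\in\mathbb B(x',h)\subset X$, so $d\in K(z)$. Moreover,
$$\operatorname{dist}(\pm e,K(z))\le\operatorname{dist}(z\pm re,X)/r\le2\tau.$$
The sine of the angle between $e$ and $d$ is at least $h/D$. So $v=se+s'd\in\mathcal H$ satisfies $\|v\|\ge|s|h/D$. Since $K(z)$ is a convex cone,
$$\operatorname{dist}(v,K(z))\le2\tau|s|\le\zeta\|v\|.$$
Lemma 4 now gives $z$ with $\langle\nabla f(z),d\rangle\ge0$. This contradicts (14) with $z'=z+d$. ■

### D. Proof of Lemma 6

Put $\omega=\sqrt{180/\kappa}$ and $\gamma=6\omega$, and take $\kappa$ so large that $\gamma\le1/4$. Fix a unit vector $a$ and define
$$r=\sqrt{1+\|x\|^2},\qquad u=\langle a,x\rangle+3r-3r^{1-\gamma},\qquad W=\sqrt{u^2+\omega^2r^2},\qquad G=uW.$$
We first show that $G\in\mathcal F_{\mathbb R^m}(\omega^2/3,60)$.

*Derivatives.* Primes denote derivatives along a line with unit direction $v$. We have $|r'|\le1$ and $rr''=1-r'^2$. With $k=3-3(1-\gamma)r^{-\gamma}\in[3\gamma,3)$,
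$$u'=\langle a,v\rangle+kr',\qquad ru''=\gamma(3-k)r'^2+k(1-r'^2)\in[0,3].$$
With $S=W+u^2/W$,
$$G'=Su'+\frac{\omega^2urr'}W,\qquad G''=Su''+Z,\qquad Z=2u'W'+\frac uW\big(u'^2+\omega^2-W'^2\big).$$
The Cauchy–Schwarz inequality gives $W'^2\le u'^2+\omega^2$. Hence
$$|Z|\le2|u'W'|+u'^2+\omega^2-W'^2\le2u'^2+\omega^2.$$
Since $|u|\le4r$, $|u'|\le4$, and $S\le2W\le9r$, we obtain $|G''|\le27+33=60$.

*Strong pseudoconvexity.* Suppose $|G'|\le\omega^2r$ at some point. We have $S\ge\omega r$ and $WS=2u^2+\omega^2r^2\ge2\sqrt2\,|u|\omega r$. Therefore
$$|u'|\le\omega+\frac{\omega}{2\sqrt2}\le\sqrt2\,\omega\qquad\text{and}\qquad|Z|\le5\omega^2.$$
If $k\le2$, the formula for $ru''$ gives $ru''\ge\gamma$. If $k>2$, then $|r'|\le(1+|u'|)/2\le3/4$, so $ru''\ge7/8\ge\gamma$. In both cases
$$G''\ge\omega\gamma-5\omega^2=\omega^2.$$

Parametrize the line by $s$ and suppose $G'(0)\ge0$. Lemma 1 with $c=\omega^2$ and $\psi=\omega^2r$ gives, for $s\ge0$,
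$$G'(s)\ge\omega^2\min\{s,r(s)\}\ge\omega^2\min\{s,|s-s_1|\}.$$
Here $s_1$ is the parameter of the point of the line nearest the origin. The set of $s\ge0$ where the last minimum is at most $l$ has measure at most $3l$. Thus
$$\int_0^D\min\{s,|s-s_1|\}\,ds\ge\int_0^{D/3}(D-3l)\,dl=\frac{D^2}6.\tag{15}$$
So $G$ satisfies (1) with modulus $\omega^2/3=60/\kappa$.

*Distance to the minimizer.* Since $G$ is coercive, it has a minimizer $x^*$. Let $r_1=(6/5)^{1/\gamma}\ge2$. At the point $-\sqrt{r_1^2-1}\,a$ we have $u\le-\frac34r_1+\frac12r_1$, so $G\le-r_1^2/16$. Everywhere $u\ge-r$, so $G\ge-\sqrt2\,r^2$. Hence $r(x^*)\ge r_1/5$ and $\|x^*\|\ge r_1/5-1$.

On the other hand, $\nabla G(0)=\omega a$, and $\ln r_1\ge\sqrt\kappa/442$. For $\kappa$ above an absolute constant $\kappa_0$,
$$\frac{\|\nabla G(0)\|}{(\omega^2/3)\|x^*\|}\le\frac3{\omega(r_1/5-1)}\le\exp(-\sqrt\kappa/500).$$

Finally, let $\Psi$ be a similarity of $\mathbb R^m$, of ratio $L$, with $\Psi(z)=0$ and $\Psi(z_0)=x^*$. Then $f=\frac\sigma{60L^2}\,G\circ\Psi$ has the required properties. ■

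### E. Proof of Lemma 7

Let $G=(b/\sigma)f_\epsilon$, so that $\|\nabla^2G\|\le b$. Since $\sigma/b\ge4\mu$, membership in $\mathcal F_X(\mu,\sigma)$ follows once $G$ satisfies (1) with modulus $1/4$.

Take a segment $x(s)$, $0\le s\le D$, in $X$ with unit direction $v$ and $G'(0)\ge0$. With $c=\langle a,v\rangle$,
$$G'=\langle x,v\rangle-bc(\langle a,x\rangle+\epsilon),\qquad G''=1-bc^2.$$
If $bc^2\le1/2$, then $G(D)-G(0)\ge D^2/4$.

Otherwise $b|c|>2/\beta$, and
$$|\langle x,v\rangle|\le\langle a,x\rangle/\beta<\tfrac12b|c|(\langle a,x\rangle+\epsilon).$$
So $G'(0)\ge0$ forces $c<0$. Since $\langle a,x(D)\rangle\ge0$, we have $\langle a,x(s)\rangle\ge|c|(D-s)$. Hence $G'(s)\ge\frac12bc^2(D-s)\ge(D-s)/4$, and $G(D)-G(0)\ge D^2/8$.

Lastly, some $x\in X$ has $\|x\|\ge\Delta/2$. For this point,
$$f_\epsilon(0)-f_\epsilon(x)\ge\frac\sigma{2b}(b\beta^2-1)\|x\|^2\ge\tfrac72\mu\Delta^2.\qquad■$$

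### F. Proof of Lemma 8

Taking $x=y_j(t)$ in (6) for agent $j$ gives $\|x_j(t+1)-y_j(t)\|\le\delta\eta(t)/(2p_-)$. Let $d(t)=\max_{j,k}\|x_j(t)-x_k(t)\|$. Unrolling the consensus recursion and using (4),
$$d(t)\le2nH\Big(\Delta\lambda^t+\frac\delta{2p_-}\sum_{s<t}\lambda^{t-1-s}\eta(s)\Big).$$
Summing over $t$,
$$\sum_{t=0}^Td(t)\le\frac{2nH}{1-\lambda}\Big(\Delta+\frac\delta{2p_-}\sum_{t=0}^T\eta(t)\Big).\tag{16}$$

Taking $x=x^*(t)$ in (6) gives
$$\eta(t)\langle g_j(t),x_j(t+1)-x^*(t)\rangle\le\|y_j(t)-x^*(t)\|_P^2-\|x_j(t+1)-x^*(t)\|_P^2.$$
Put $U(t)=\sum_j\|x_j(t)-x^*(t)\|_P^2\le np_+\Delta^2$. By convexity and double stochasticity, the sum of the right sides over $j$ is at most
$$U(t)-U(t+1)+2np_+\Delta\|x^*(t+1)-x^*(t)\|.$$
Divide by $\eta(t)$ and sum by parts. Since $\eta$ is nonincreasing,
$$\sum_{t=0}^T\sum_j\langle g_j(t),x_j(t+1)-x^*(t)\rangle\le\frac{np_+\Delta(\Delta+2\Theta_T)}{\eta(T)}.\tag{17}$$

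Finally, Assumption 2 and $\|x_i(t)-y_j(t)\|\le d(t)$ give
$$\langle\nabla f^t(x_i(t)),x_i(t)-x^*(t)\rangle\le\sum_j\langle g_j(t),x_j(t+1)-x^*(t)\rangle+(\sigma\Delta+n\delta)d(t)+\frac{n\delta^2\eta(t)}{2p_-}.$$
Sum over $t$ and apply (16) and (17). ■

## References

[1] K. Lu, G. Jing, and L. Wang, "Online distributed optimization with strongly pseudoconvex-sum cost functions," *IEEE Trans. Autom. Control*, vol. 65, no. 1, pp. 426–433, 2020.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. Int. Conf. Mach. Learn.*, 2003, pp. 928–936.

[3] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," *IEEE Trans. Autom. Control*, vol. 63, no. 3, pp. 714–725, 2018.

[4] X. Gao, X. Li, and S. Zhang, "Online learning with non-convex losses and non-stationary regret," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2018.

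[5] Z. Jiang, A. Balu, X. Y. Lee, Y. M. Lee, C. Hegde, and S. Sarkar, "Distributed online non-convex optimization with composite regret," arXiv:2209.10105, 2022.

[6] F. Lara and C. Vega, "Delayed feedback in online non-convex optimization: A non-stationary approach with applications," arXiv:2412.14506, 2024.

[7] S. Karamardian and S. Schaible, "Seven kinds of monotone maps," *J. Optim. Theory Appl.*, vol. 66, pp. 37–46, 1990.

[8] N. Hadjisavvas and S. Schaible, "On strong pseudomonotonicity and (semi)strict quasimonotonicity," *J. Optim. Theory Appl.*, vol. 79, no. 1, pp. 139–155, 1993.

[9] F. Lara, R. T. Marcavillaca, and P. T. Vuong, "Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions," arXiv:2410.03534, 2024.

[10] N. X. D. Bao and N. M. Nam, "First-order characterizations of strong quasiconvexity and a quasimonotonicity gap," arXiv:2511.11384, 2025.

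[11] J. F. Matos Ascona, J. C. Huaccha Neyra, L. Santa Cruz Calderón, and H. L. López-Lázaro, "First-order characterizations of strong quasiconvexity with the exact modulus," arXiv:2611.17477, 2026.

[12] M. Avriel, W. E. Diewert, S. Schaible, and I. Zang, *Generalized Concavity*. New York, NY, USA: Plenum, 1988.

[13] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[14] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, pp. 324–353, 1974.
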